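\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rc}{rc}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\col}{col}

\title{Sharper Bounds on the Extension Complexity\\ and the Boolean Rank of Regular $n$-gons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vandaele, Gillis and Glineur [Linear Algebra Appl.~521, pp.~217--239, 2017] bounded the extension complexity of the regular $n$-gon from above, and the boolean rank of its slack matrix from below. We narrow the gaps left by both theorems.
(i)~Every $n$-gon has extension complexity at least $4\log_2 n/\log_2(27/4)\approx 1.452\log_2 n$. The best previous leading constant was about $1.440$. The finite form of our bound shows that the regular $n$-gon has extension complexity exactly $11$ for $43\le n\le 48$, as these authors conjectured.
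(ii)~The boolean rank exceeds the Sperner bound by at most $13$, for every $n$. It is therefore $\log_2 n+\frac12\log_2\log_2 n+O(1)$, and their lower bound is optimal up to an additive constant.
\end{abstract}

\section{Introduction}

The extension complexity $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope that projects linearly onto $P$. If $P$ has facet inequalities $a_i^Tx\le b_i$ and vertices $x_j$, its slack matrix has entries $S_P(i,j)=b_i-a_i^Tx_j$. Yannakakis~\cite{Y} proved that $\xc(P)$ equals the nonnegative rank $\rank_+(S_P)$, the least inner dimension of a factorization $S_P=UV$ with $U,V\ge0$.

Keeping only the supports of the rank-one terms of $UV$, one obtains a cover of the positive entries by positive submatrices, called rectangles. The least size of such a cover is the rectangle covering number, or boolean rank, $\rc(S_P)$. Hence $\rc(S_P)\le\rank_+(S_P)$.

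\paragraph{Extension complexity of regular $n$-gons}
Write $S_n$ for a slack matrix of the regular $n$-gon, $n\ge3$, and put
\[
N_m=\binom{m}{\lfloor m/2\rfloor},\qquad
\sigma(n)=\min\{m \mid N_m\ge n\}=\log_2 n+\tfrac12\log_2\log_2 n+O(1).
\]

\emph{Lower bounds.} Three kinds of arguments have been used.
\begin{itemize}
\item \emph{Geometric.} Gillis and Glineur~\cite{GG} applied McMullen's upper bound theorem to the extension. For polygons, their bound says that $r=\rank_+(S_n)$ satisfies
\begin{equation}\label{old}
n\le\max_{2\le d\le r-1}\Phi(r,d),
\end{equation}
where $\Phi(r,d)$ is the largest number of vertices of a $d$-polytope with $r$ facets. Goucha, Gouveia and Silva~\cite{GGS} showed that the resulting lower bound on $r$ is asymptotic to $\log_\phi n\approx1.440\log_2 n$, with $\phi$ the golden ratio. To our knowledge, this is the best leading constant so far. See~\cite{DGG} for a related bound for general polytopes.

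\item \emph{Combinatorial.} Sperner's theorem gives $\rc(S_n)\ge\sigma(n)$~\cite{CGP}. Vandaele, Gillis and Glineur~\cite{VGG} strengthened this: $r=\rc(S_n)$ satisfies
\begin{equation}\label{vgglow}
n\le\frac{r-\lfloor r/2\rfloor}{r-1}\,N_r .
\end{equation}
Small cases of $\rc(S_n)$, and of a refinement of it, have been treated by computer~\cite{GGS,EKS,Z}.

\item \emph{Convex relaxations.} These apply to any nonnegative matrix. They have been evaluated numerically for small polygons; see~\cite{BVG} and its references.
\end{itemize}

\emph{Upper bounds.} Building on~\cite{BTN,FRT}, it is proved in~\cite{VGG} that
\begin{equation}\label{vggup}
\rank_+(S_n)\le
\begin{cases}
2k-1&\text{if } 2^{k-1}<n\le 3\cdot2^{k-2},\\
2k&\text{if } 3\cdot 2^{k-2}<n\le 2^k,
\end{cases}
\end{equation}
and equality is conjectured there. The boolean rank is smaller. The cover-free families on cycles of Parida and Moura~\cite{PM} give $\rc(S_n)\le 3\log_3 n+O(1)$. More recently, Ning~\cite{N} obtained induced paths of order $\Omega(4^k/k^{5/2})$ in the Kneser graph $KG(2k+1,k)$. Taking every second vertex of such a path, and closing the sequence as in Section~\ref{bool}, gives
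\begin{equation}\label{ning}
\rc(S_n)\le\log_2 n+\tfrac52\log_2\log_2 n+O(1).
\end{equation}

\paragraph{Contribution of the Paper}
Our first result is that the maximum in~\eqref{old} can be replaced by the single term $d=\lceil r/2\rceil$:
\begin{equation}\label{new}
n\le\Phi\bigl(r,\lceil r/2\rceil\bigr)\le(27/4)^{r/4}.
\end{equation}
This improves~\eqref{old} by a factor exponential in $r$, and raises the leading constant from about $1.440$ to about $1.452$. It also proves that~\eqref{vggup} is an equality for $43\le n\le48$, whereas all cases $n\ge33$ were left open in~\cite{VGG}. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|l|cccccccccc|}
\hline
$r$&5&6&7&8&9&10&11&12&13&14\\ \hline\hline
allowed by~\eqref{old}&6&9&14&20&30&50&77&112&182&294\\
allowed by~\eqref{new}&6&\textbf{8}&14&20&30&\textbf{42}&77&112&\textbf{168}&\textbf{240}\\ \hline
attained by~\eqref{vggup}&6&8&12&16&24&32&48&64&96&128\\ \hline
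\end{tabular}
\caption{Bounds on the largest $n$ with $\rank_+(S_n)\le r$. Improvements on~\eqref{old} are in bold.}
\label{tab}
\end{table}

Our second result is an explicit rectangle covering which shows that, for all $n\ge3$,
\[
\sigma(n)\le\rc(S_n)\le\sigma(n)+13 .
\]
This replaces the coefficient $\frac52$ in~\eqref{ning} by the optimal value $\frac12$. The boolean rank is thus determined up to an additive constant. For the extension complexity the gap is only narrowed: we neither lower~\eqref{vggup} nor prove it tight for all $n$.

Section~\ref{slack} collects the properties of slack matrices that we need. Section~\ref{lower} proves the lower bound, Section~\ref{bool} constructs the covering, and Section~\ref{conc} concludes.

\section{The Slack Matrices of $n$-gons}\label{slack}

Let $P$ be a convex $n$-gon, regular or not. After a translation and a scaling of the inequalities, we may assume that $P=\{x\mid a_i^Tx\le1,\ 1\le i\le n\}$. Its slack matrix is then
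\[
S(i,j)=1-a_i^Tx_j .
\]
The polar polygon has vertices $a_i$ and facet inequalities $x_j^Ta\le1$. Therefore \emph{$S^T$ is also the slack matrix of an $n$-gon}. The next two lemmas are standard. We write $\col(M)$ for the column space of $M$.

\begin{lemma}\label{cone}
The matrix $S$ has rank three. The cone $\col(S)\cap\mathbb{R}^n_+$ is generated by the columns of $S$ and has $n$ extreme rays.
\end{lemma}
\begin{proof}
Let $\Lambda(t,x)=(t-a_i^Tx)_{i=1}^n$ for $(t,x)\in\mathbb{R}\times\mathbb{R}^2$. Since $P$ is bounded, $\Lambda(t,x)\ge0$ holds exactly when $t\ge0$ and $x\in tP$. These points form a pointed cone, so $\Lambda$ is injective. The extreme rays of this cone are spanned by the $n$ vectors $(1,x_j)$. These vectors span $\mathbb{R}^3$, and $\Lambda$ maps them to the columns of $S$.
\end{proof}

Number the facets and vertices so that $S(i,j)=0$ if and only if $i\in\{j,j+1\}$, with indices modulo $n$.

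\begin{lemma}\label{sets}
Let $s_1,\dots,s_n$ be subsets of an $r$-element set such that, with indices modulo $n$,
\begin{equation}\label{crown}
s_i\subseteq s_j\cup s_{j+1}\quad\Longrightarrow\quad i\in\{j,j+1\}.
\end{equation}
Then $\rc(S)\le r$.
\end{lemma}
\begin{proof}
To each element $e$, associate the set $\{i\mid e\in s_i\}\times\{j\mid e\notin s_j\cup s_{j+1}\}$. A position $(i,j)$ lies in one of these $r$ products if and only if $s_i\not\subseteq s_j\cup s_{j+1}$, that is, if and only if $S(i,j)>0$.
\end{proof}

\section{Lower bound for the nonnegative rank of $S_n$}\label{lower}

A factorization $S=UV$ contains two extensions: $V$ gives one for the polygon and $U$ gives one for its polar. The maximum in~\eqref{old} is attained near $d=0.553\,r$~\cite{GGS}. We show that the two extensions cannot both have such a large dimension.

\subsection{Upper bound theorem and the geometric bound}

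\begin{theorem}[McMullen~\cite{M}]\label{ubt}
For $2\le d<r$, a $d$-polytope with at most $r$ facets has at most $\Phi(r,d)$ vertices, where
\[
\Phi(r,2k)=\binom{r-k}{k}+\binom{r-k-1}{k-1}=\frac{r}{r-k}\binom{r-k}{k},
\qquad
\Phi(r,2k+1)=2\binom{r-k-1}{k}.
\]
\end{theorem}

The next lemma is the argument behind~\eqref{old}; see~\cite{GG,GGS}. We include the proof because we need to keep track of the dimension.

\begin{lemma}\label{geo}
Let $S$ be the slack matrix of an $n$-gon, and let $S=UV$ with $U\in\mathbb{R}_+^{n\times r}$ and $V\in\mathbb{R}_+^{r\times n}$. Then $d=\rank(V)-1$ satisfies $2\le d<r$ and $n\le\Phi(r,d)$.
\end{lemma}
\begin{proof}
We have $3=\rank(S)\le\rank(V)\le r$. Let $K=\col(V)\cap\mathbb{R}^r_+$. This cone contains the columns of $V$, so it has dimension $d+1$. Its intersection with the hyperplane $\sum_e z_e=1$ is a $d$-polytope with at most $r$ facets. By Theorem~\ref{ubt}, $K$ is generated by at most $\Phi(r,d)$ vectors.

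If $z\in K$, then $Uz\ge0$ and $Uz\in\col(UV)=\col(S)$. Moreover, $U(K)$ contains every column of $S$. By Lemma~\ref{cone}, $U(K)=\col(S)\cap\mathbb{R}_+^n$, and this cone cannot be generated by fewer than $n$ vectors.
\end{proof}

\subsection{Improvement for $n$-gons}

\begin{theorem}\label{mainlow}
If an $n$-gon has extension complexity at most $r$, then $n\le\Phi(r,\lceil r/2\rceil)$.
\end{theorem}
\begin{proof}
Take a nonnegative factorization $S=UV$ of inner dimension $r$, padding with zeros if necessary. Put $d=\rank(V)-1$ and $d'=\rank(U)-1$. Lemma~\ref{geo} applies both to $S=UV$ and to $S^T=V^TU^T$, so
\[
n\le\Phi(r,d)\qquad\text{and}\qquad n\le\Phi(r,d').
\]
Sylvester's rank inequality gives $\rank(U)+\rank(V)\le r+\rank(S)=r+3$. Hence $d+d'\le r+1$, and $\min(d,d')\le\lceil r/2\rceil$.

It remains to check that $\Phi(r,\cdot)$ is nondecreasing on $\{2,\dots,\lceil r/2\rceil\}$. If $3\le 2k+1\le\lceil r/2\rceil$, then $r>4k$, and
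\[
\frac{\Phi(r,2k+1)}{\Phi(r,2k)}=\frac{2(r-2k)}{r}>1 .
\]
If $4\le 2k\le\lceil r/2\rceil$, then $r-2k+1\ge2k$, and
\[
\frac{\Phi(r,2k)}{\Phi(r,2k-1)}=\frac{r}{r-k}\cdot\frac{r-2k+1}{2k}>1 .\qedhere
\]
\end{proof}

\begin{corollary}\label{asym}
Let $c=4/\log_2(27/4)=1.4519\ldots$ Every $n$-gon $P$ satisfies
\[
\xc(P)\ge c\log_2 n
\qquad\text{and}\qquad
\xc(P)\ge c\log_2 n+\frac c2\log_2\log_2 n-O(1).
\]
\end{corollary}
\begin{proof}
Consider a sum of $N\ge1$ independent Bernoulli variables of mean $1/3$. Conditioning on all but one of them shows that the sum takes any given value with probability at most $2/3$. This reads $\binom Nk\le(3/2)^{N-1}2^k$.

Let $r=\xc(P)\ge3$, and write $\lceil r/2\rceil$ as $2k$ or $2k+1$, so that $k\le(r+1)/4$. In both cases, the formulas of Theorem~\ref{ubt} give
\[
n\le\Phi(r,\lceil r/2\rceil)\le\frac89\Bigl(\frac32\Bigr)^r\Bigl(\frac43\Bigr)^k
\le\frac89\Bigl(\frac43\Bigr)^{1/4}\Bigl(\frac{27}4\Bigr)^{r/4}<\Bigl(\frac{27}4\Bigr)^{r/4}.
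\]
This is the first claim. Stirling's formula gives $\Phi(r,\lceil r/2\rceil)=O\bigl((27/4)^{r/4}/\sqrt r\bigr)$. Together with $r\ge\log_2n$, this proves the second.
\end{proof}

\begin{corollary}\label{exact}
For $43\le n\le48$, the regular $n$-gon has extension complexity $11$.
\end{corollary}
\begin{proof}
Since $\Phi(10,5)=2\binom72=42$, Theorem~\ref{mainlow} gives $\rank_+(S_n)\ge11$. The reverse inequality is~\eqref{vggup} with $k=6$.
\end{proof}

\begin{remark}
For $r=6$, Theorem~\ref{mainlow} gives $n\le8$. This case was known. In~\cite{GGS} it is deduced from a result of R\"orig and Sanyal~\cite{RS}, who attach a second polytope to a projection by Gale duality and apply a topological obstruction to it. Our argument is in the same spirit, but counts vertices instead. The extreme case of the rank inequality, in which one factor has full rank, is used in~\cite[Lemma~3]{GG}.
\end{remark}

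\section{Explicit boolean factorization of the slack matrices $S_n$}\label{bool}

We now build sets satisfying~\eqref{crown}. We would like to list the $\lfloor m/2\rfloor$-subsets of $[m]=\{1,\dots,m\}$ one after the other, but the union of two of them contains many others. We therefore pass from one subset to the next by erasing its first coordinates one at a time, and then writing the new ones. Each intermediate set carries a header, which records how many elements are missing. When $j$ coordinates have been erased, there are only $O(j)$ possible headers. Apart from a constant number of extra elements, the header can then be stored in the erased coordinates.

Recording a weight in order to prevent inclusions is the idea of Berger codes~\cite{B}. The result is an analogue of the existence of induced cycles of positive density in the hypercube, due to Evdokimov~\cite{E}.

\paragraph{The tree.}
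Fix $m\ge1$ and $k=\lfloor m/2\rfloor$. The nodes are the pairs $(j,\gamma)$, where $0\le j\le m$ and $\gamma=x\cap\{j+1,\dots,m\}$ for some $k$-subset $x$ of $[m]$. We call $j$ the height and $w=k-|\gamma|\in\{0,\dots,j\}$ the deficit. For $j<m$, the parent of $(j,\gamma)$ is $(j+1,\gamma\setminus\{j+1\})$.

This defines a tree with root $(m,\emptyset)$, whose leaves are the $N_m$ nodes of height $0$. The only possible children of a node $(j,\gamma)$ with $j\ge1$ are $(j-1,\gamma)$ and $(j-1,\gamma\cup\{j\})$. If $w=0$ or $w=j$, only one of them is a node.

\paragraph{The walk.}
Traverse the tree depth first, from the root back to the root. A node with $p\ge1$ children is visited $p+1$ times. For example, $m=2$ gives
\[
(2,\emptyset),\ (1,\emptyset),\ (0,\{1\}),\ (1,\emptyset),\ (2,\emptyset),\ (1,\{2\}),\ (0,\{2\}),\ (1,\{2\}),\ (2,\emptyset).
\]
Now replace the visit to each leaf by $75$ consecutive visits to that leaf. This only serves to use up spare headers. The resulting walk has at least $75N_m$ visits.

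The $\tau$th visit to a node of height $j$ and deficit $w$ receives the \emph{label} $(j,w,\tau)$. The \emph{track} of this label is $j\bmod 2$ if $j\ge1$, and $(\tau-1)\bmod2$ if $j=0$. Since $75$ is odd, consecutive visits have different tracks. At height $0$, there are $38$ labels on track $0$ and $37$ on track $1$. At height $j\ge1$, there are at most $3(j-1)+2\cdot2=3j+1$ labels.

\paragraph{The headers.}
Put $\ell_0=0$, and $\ell_j=\lfloor(j-1)/4\rfloor$ for $j\ge1$.

\begin{lemma}\label{kraft}
One can assign to each label of height $j$ a word $(\alpha,\epsilon_1,\dots,\epsilon_{\ell_j})$, with $\alpha\in\{0,\dots,125\}$ and $\epsilon_i\in\{0,1\}$, with the following property. For two distinct labels on the same track, neither word is a prefix of, or equal to, the other.
\end{lemma}
\begin{proof}
This is Kraft's construction. Give weight $2^{-\ell_j}$ to each label of height $j$. For $i\ge0$, the heights $4i+1,\dots,4i+4$ all have $\ell_j=i$. The two even ones carry at most $24i+20$ labels, and the two odd ones at most $24i+14$. The total weights on tracks $0$ and $1$ are therefore at most
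\[
38+\sum_{i\ge0}\frac{24i+20}{2^i}=126
\qquad\text{and}\qquad
37+\sum_{i\ge0}\frac{24i+14}{2^i}=113 .
\]
On each track, sort the labels by nonincreasing weight. Starting at $0$, give them consecutive half-open intervals whose lengths are their weights. These intervals are disjoint and lie in $[0,126)$. An interval of length $2^{-\ell}$ starts at a multiple of $2^{-\ell}$, which we write as $\alpha+\sum_{i=1}^{\ell}\epsilon_i2^{-i}$. This defines the word. If one word were a prefix of another, the two intervals would be nested.
\end{proof}

Let $E_0$ and $E_1$ be sets of nine elements, disjoint from each other and from $[m]$. Number the $\binom94=126$ four-element subsets of each of them from $0$ to $125$. For $t\in\{0,1\}$ and $i\ge1$, define the pairwise disjoint pairs
\[
D_{t,i}=\{4i-3+2t,\ 4i-2+2t\}\subseteq[4i].
\]
Consider a visit $v$ to a node $(j,\gamma)$, with track $t$ and word $(\alpha,\epsilon_1,\dots,\epsilon_{\ell_j})$. Its \emph{header} $H_v$ consists of
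\begin{itemize}
\item the four-element subset of $E_t$ with number $\alpha$, and
\item for each $i\le\ell_j$, the smaller element of $D_{t,i}$ if $\epsilon_i=0$, and the larger one if $\epsilon_i=1$.
\end{itemize}
No pair is used when $j=0$. When $j\ge1$, all pairs used lie in $[4\ell_j]\subseteq[j-1]$. Finally, we set
\[
s(v)=H_v\cup\gamma\ \subseteq\ E_0\cup E_1\cup[m].
\]
For instance, at height $9$ the set $s(v)$ consists of four elements of $E_1$, one of $\{3,4\}$, one of $\{7,8\}$, and $\gamma\subseteq\{10,\dots,m\}$.

\begin{lemma}\label{path}
Let $u,v$ be consecutive visits, and let $z$ be a visit with $s(z)\subseteq s(u)\cup s(v)$. Then $z\in\{u,v\}$.
\end{lemma}
\begin{proof}
By symmetry, assume that $u$ visits $(j,\gamma)$ and that $v$ visits either the same node or its parent. Then
\[
X:=s(u)\cup s(v)=H_u\cup H_v\cup\gamma .
\]
All pairs used by $H_u$ or $H_v$ lie in $[j]$, whereas $\gamma\subseteq\{j+1,\dots,m\}$.

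Let $t$ be the track of $z$, and let $y$ be the unique member of $\{u,v\}$ on track $t$. The header of the other member avoids $E_t$ and all pairs $D_{t,i}$. Hence $X\cap E_t=H_y\cap E_t$. Likewise, for each pair $D_{t,i}$ used by $y$, the set $X\cap D_{t,i}$ is the single element chosen by $H_y$. Since $H_z\subseteq X$, the words of $z$ and $y$ have the same first symbol and agree in every position present in both. By Lemma~\ref{kraft}, $z$ and $y$ have the same label $(h,w,\tau)$, where $h\in\{j,j+1\}$.

Let $(h,\gamma_z)$ and $(h,\gamma_y)$ be the nodes that they visit. Then
\[
\gamma_z\subseteq X\cap\{h+1,\dots,m\}=\gamma\cap\{h+1,\dots,m\}=\gamma_y .
\]
Both sets have $k-w$ elements, so they are equal. Thus $z$ and $y$ are both the $\tau$th visit to the same node, and $z=y$.
\end{proof}

\begin{theorem}\label{mainbool}
For every $n\ge3$, the slack matrix $S$ of any $n$-gon satisfies
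\[
\sigma(n)\le\rc(S)\le\sigma(n)+13 .
\]
In particular, $\rc(S_n)=\log_2n+\frac12\log_2\log_2n+O(1)$.
\end{theorem}
\begin{proof}
The lower bound is the Sperner bound of~\cite{CGP}; see also~\cite{VGG}. If $\sigma(n)\le6$, then $n\le20$, and $\rc(S)=\rc(S_n)\le9$ by~\eqref{vggup}.

Otherwise, carry out the construction with $m=\sigma(n)-6\ge1$. Pascal's rule gives $N_{i+1}\le2N_i$, so $n\le N_{m+6}\le64N_m$. The walk therefore has at least $n-1$ visits. Let $s_1,\dots,s_{n-1}$ be the sets of its first $n-1$ visits, and let $s_n=\{*\}$, where $*$ is a new element. We verify~\eqref{crown}.

The set $s_n$ lies in $s_j\cup s_{j+1}$ only for $j\in\{n-1,n\}$, so assume that $i\le n-1$.
\begin{itemize}
\item For $1\le j\le n-2$, the implication is Lemma~\ref{path}.
\item For $j=n-1$, the inclusion means that $s_i\subseteq s_{n-1}$. Lemma~\ref{path} then gives $i\in\{n-2,n-1\}$. The case $i=n-2$ is impossible, because $s_{n-2}$ meets the block $E_t$ that $s_{n-1}$ avoids.
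\item For $j=n$, the inclusion means that $s_i\subseteq s_1$, and the same argument gives $i=1$.
\end{itemize}
The ground set $E_0\cup E_1\cup[m]\cup\{*\}$ has $m+19=\sigma(n)+13$ elements, and Lemma~\ref{sets} completes the proof.
\end{proof}

\paragraph{Tightness of the Bound}
The lower bound on $\rc(S_n)$ given by~\eqref{vgglow} is at least $\sigma(n)$. By Theorem~\ref{mainbool}, it is within $13$ of the true value for every $n$. Equivalently, the right-hand side of~\eqref{vgglow} can be lowered by at most a constant factor. We do not expect the constant $13$ to be optimal.

\section{Conclusion}\label{conc}

Using both factors of a nonnegative factorization, we raised the leading constant in the lower bound for the extension complexity of $n$-gons (Theorem~\ref{mainlow} and Corollary~\ref{asym}). This confirms the conjecture of Vandaele, Gillis and Glineur for $43\le n\le48$ (Corollary~\ref{exact}). We also determined the boolean rank of $n$-gons up to an additive constant (Theorem~\ref{mainbool}).

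The conjecture remains open in general: the leading constant for regular $n$-gons lies between $1.4519$ and $2$. By Theorem~\ref{mainbool}, the rectangle covering number cannot reduce this gap. Theorem~\ref{mainlow} makes no use of regularity, and exploiting the equal spacing of the vertices is a natural next step.

\end{document}
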